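\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\Large\bf A short proof of the limit theorems for polynomial\\[3pt]
variations of stationary Gaussian processes}
\\~\\
Claude. Autonomous unpublished manuscript\\~\\
\end{center}

{\small\noindent{\bf Abstract:} We give an elementary proof of the central and non-central limit theorems of Es-Sebaiy and Viens for sums of even polynomials of a stationary Gaussian sequence. The total variation estimate comes from one integration by parts and the Poincar\'e inequality in $\R^n$, with no Malliavin calculus and no contractions. It is obtained in a stronger form, with explicit constants.\\}

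{\small\noindent{\bf Key words}: Polynomial variations; total variation distance; Gaussian Poincar\'e inequality; Stein's method; Rosenblatt distribution.}

\section{Introduction}

Moment estimators for the drift of fractional Ornstein-Uhlenbeck models are built from polynomial variations of stationary Gaussian sequences. The main theorem of Es-Sebaiy and Viens \cite[Theorem 2]{EV} describes the fluctuations of these variations. It bounds their distance to the normal law through the fourth cumulant of the quadratic variation, whatever the degree, and it gives a Rosenblatt limit when the memory is very long. The methods closest to ours are the following.

\begin{itemize}
\item Chaos expansions. The proof in \cite{EV} splits the Malliavin-Stein bound over all pairs of chaoses, applies the contraction estimates of \cite{NPP}, and compares each contraction with the quadratic one. It relies on \cite{BBNP,BN} for the cumulant estimates and on \cite{DM} for the non-central limit. See also the later article \cite{EV2}.

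\item Rates in the Breuer-Major theorem. A short argument based on Gebelein's inequality is given in \cite{NPY}. Finer rates are obtained in \cite{NZ,KN,NNP} by further Malliavin calculus. These works go well beyond polynomials. Their rates involve the absolute values of the covariances, so they do not retain the cancellations present in the fourth cumulant.

\item Second order Poincar\'e inequalities. The idea of applying the Poincar\'e inequality to the random variable produced by Stein's method is due to Chatterjee \cite{C}; see also \cite{NPR,V}. To use the general inequalities of \cite{C,NPR}, one must still estimate the operator norm of a random Hessian.
\end{itemize}

The purpose of this note is to prove the whole theorem directly. We take the integration by parts formula used in \cite{NPY,NNP} and follow Chatterjee's idea. The new observation is that each partial derivative which then appears is made of centered sums $\sum_j a_jh(Y_j)$, and that the same Poincar\'e inequality controls these sums. All degrees are thus handled at once. We need no product formula, hypercontractivity, Gebelein inequality or random matrix norm.

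The non-central part uses classical ideas: the reduction to a quadratic form \cite{R,T}, the convergence of kernels in $L^2$ \cite{DM,BN}, and the description of the limit by the eigenvalues of the kernel $|s-t|^{-\alpha}$ \cite[Section 3]{VT}. We prove each of these steps in a few lines.

The proof consists of Lemma \ref{L4} and Section 3.1. Section 3.2 compares our statement with the one printed in \cite{EV}, which needs some small corrections. Section 4 gives an example.

\section{Elements of Gaussian analysis}

We write $N,N_0,N_1,\dots$ for independent standard normal variables and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. We set $\kappa_4(F)=E[F^4]-3E[F^2]^2$ for centered $F$, and
\[
d_{TV}(F,G)=\sup_{A\in\mathcal B(\R)}\big|P[F\in A]-P[G\in A]\big|.
\]
Stein's lemma (\cite[Section 3.3]{NP}, \cite[(2.13)]{NNP}) states that, for integrable $F$,
\begin{equation}\label{stein}
d_{TV}(F,N)\le\sup\left\{\big|E[\varphi'(F)-F\varphi(F)]\big|:\ \varphi\in C^1(\R),\ |\varphi'|\le2\right\}.
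\end{equation}
The Hermite polynomials are given by $H_0=1$ and $H_{k+1}=xH_k-H_k'$. If $X,X'$ are jointly Gaussian and standard, then $E[H_k(X)H_l(X')]=\delta_{kl}\,k!\,E[XX']^k$.

Let $Y$ be a centered Gaussian vector whose covariance matrix $R$ has unit diagonal and largest eigenvalue $\lambda$. For $f\in C^1$ with $f$ and $\nabla f$ of polynomial growth, we have the integration by parts formula and the Poincar\'e inequality
\begin{align}
E[Y_if(Y)]&=\sum_jR_{ij}\,E[\partial_jf(Y)],\label{ibp}\\
\Var f(Y)&\le\lambda\,E\big[|\nabla f(Y)|^2\big].\label{poincare}
\end{align}
Both follow from the case $R=I$ (see \cite[Theorem 3.20]{BLM} for the second) by writing $Y$ as $R^{1/2}$ times a standard Gaussian vector. The matrix $R$ may be singular.

Double Wiener-It\^o integrals appear only in the non-central limit. They are linear and $L^2$-continuous in the kernel. We use them in two standard forms.
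\begin{itemize}
\item Let $K\in L^2([0,1]^2)$ be real and symmetric, with eigenvalues $\mu_j$ as an integral operator. Its double integral $I_2(K)$ with respect to Brownian motion has the law of $\sum_j\mu_j(N_j^2-1)$; see \cite[Section 2.7.4]{NP}.
\item Let $W$ be the random spectral measure of white noise, with $E|W(dx)|^2=dx$. For $\psi\in L^2(\R)$ with $\psi(-x)=\overline{\psi(x)}$, the variables $W(\psi)=\int\psi\,dW$ form a real centered Gaussian family with $E[W(\psi)W(\chi)]=\int\psi\overline\chi$. The double integral of $\psi(x)\psi(y)$ is $W(\psi)^2-\int|\psi|^2$; see \cite[Chapters 3 and 4]{M}.
\end{itemize}

Our only lemma uses the familiar device of applying (\ref{poincare}) to a square.

\begin{lemma}\label{L4}
Let $h$ be an odd polynomial and $S=\sum_ja_jh(Y_j)$ with $a_j\in\R$. Then
\[
\|S\|_4^2\le5\lambda\,\|h'(N)\|_4^2\sum_ja_j^2.
\]
\end{lemma}

\begin{proof}
Put $G=|\nabla S|^2=\sum_ja_j^2h'(Y_j)^2$. Since $E[S]=0$, inequality (\ref{poincare}) for $S^2$ and for $S$, followed by Cauchy-Schwarz, gives
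\[
\|S\|_4^4=\Var(S^2)+E[S^2]^2\le4\lambda E[S^2G]+\lambda E[S^2]E[G]\le5\lambda\|S\|_4^2\|G\|_2.
\]
By the triangle inequality, $\|G\|_2\le\|h'(N)\|_4^2\sum_ja_j^2$.
\end{proof}

\section{General context}

\subsection{Central and non-central limit theorems}

Let $(Z_k)_{k\in\mathbb Z}$ be a centered stationary Gaussian sequence with variance $r_Z(0)>0$. Put $Y_k=Z_k/\sqrt{r_Z(0)}$ and $r(k)=E[Y_0Y_k]$. Fix an even $q\ge2$ and real numbers $d_2,d_4,\dots,d_q$, not all zero, and set
\[
g=\sum_{k=1}^{q/2}d_{2k}H_{2k},\qquad u=\sum_{k=1}^{q/2}d_{2k}H_{2k-1},\qquad M=\|u'(N)\|_4\,\|g''(N)\|_4.
\]
The polynomial variation and the quadratic variation are
\[
V_n=\frac1{\sqrt n}\sum_{i=0}^{n-1}g(Y_i),\qquad U_n=\frac1{\sqrt n}\sum_{i=0}^{n-1}(Y_i^2-1).
\]
In \cite{EV} they are called $V_{q,n}(Z)$ and $V_{2,n}(Y)$, the coefficient $d_{2k}$ is $d_{q,2k}(Z)$, and $H_{2k}(Y_i)$ is written $I_{2k}(\varepsilon_i^{\otimes2k})$. By orthogonality,
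\begin{equation}\label{var}
\sigma_n^2:=E[V_n^2]=\sum_{k=1}^{q/2}(2k)!\,d_{2k}^2\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)r(j)^{2k}.
\end{equation}
If $\sum_jr(j)^2<\infty$, then $\sigma_n^2$ increases to a limit $v_q\in(0,\infty)$. Finally, let $R=(r(i-j))_{0\le i,j<n}$, let $\lambda$ be its largest eigenvalue, and put
\[
\|R\|_{\HS}^2=\sum_{i,j}R_{ij}^2,\qquad\Delta_n=\sqrt{E[U_n^2]\sqrt{\kappa_4(U_n)}+\kappa_4(U_n)}.
\]
The following statement is \cite[Theorem 2]{EV}, together with the stronger estimate (\ref{main}).

\begin{theorem}\label{thm}
1) For all $n\ge1$ and $v>0$,
\begin{equation}\label{main}
d_{TV}\Big(\frac{V_n}{\sqrt v},N\Big)\le\frac1v\left(9M\,\frac{\lambda\|R\|_{\HS}}n+2|v-\sigma_n^2|\right).
\end{equation}
Consequently,
\begin{equation}\label{tv1}
d_{TV}\Big(\frac{V_n}{\sigma_n},N\Big)\le\frac{3M\Delta_n}{\sigma_n^2}\le\frac{3M\Delta_n}{E[(d_2U_n)^2]},
\end{equation}
where the last quotient is $+\infty$ if $d_2=0$. If $\sum_kr(k)^2<\infty$, then
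\begin{equation}\label{tv2}
d_{TV}\Big(\frac{V_n}{\sqrt{v_q}},N\Big)\le\frac{3M\Delta_n+2|v_q-\sigma_n^2|}{v_q}.
\end{equation}
The fourth cumulant satisfies the following estimates.
\begin{itemize}
\item For every covariance $r$,
\begin{equation}\label{k4}
\kappa_4(U_n)\le\frac{48}n\Big(\sum_{|k|<n}|r(k)|^{4/3}\Big)^3.
\end{equation}
\item If $r(k)\sim c|k|^{-1/2}$ with $c>0$, then
\begin{equation}\label{log}
\frac{\sigma_n^2}{\log n}\longrightarrow4c^2d_2^2\qquad\text{and}\qquad\frac{\kappa_4(U_n)}{E[U_n^2]^2}=O\Big(\frac1{\log^2n}\Big).
\end{equation}
\end{itemize}
2) If $r(k)\sim c|k|^{-\alpha}$ with $c>0$ and $0<\alpha<\frac12$, then
\begin{equation}\label{nclt}
\frac{V_n}{n^{1/2-\alpha}}\overset{law}{\longrightarrow}\frac{c\,d_2}D\,F_\infty,
\end{equation}
where $D=2\Gamma(\alpha)\cos(\alpha\pi/2)$ and
\[
F_\infty=\iint_{\R^2}e^{\ii(x+y)}\,\frac{e^{\ii(x+y)}-1}{\ii(x+y)}\,|xy|^{\frac{\alpha-1}2}\,W(dx)W(dy).
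\]
\end{theorem}

\begin{proof}[Proof of 1)]
\emph{The estimate (\ref{main}).} Let $\varphi\in C^1(\R)$ have a bounded derivative. Apply (\ref{ibp}) to $u(Y_i)\varphi(V_n)$ and sum over $i$. Since $g(x)=xu(x)-u'(x)$, we get
\[
E[V_n\varphi(V_n)]=E[T\varphi'(V_n)],\qquad T=\frac1n\sum_{i,j}R_{ij}\,u(Y_i)\,g'(Y_j).
\]
The choice $\varphi(x)=x$ shows that $E[T]=\sigma_n^2$. Hence, by (\ref{stein}),
\begin{equation}\label{tvT}
d_{TV}\Big(\frac{V_n}{\sqrt v},N\Big)\le\frac2v\,E|v-T|\le\frac2v\Big(\sqrt{\Var T}+|v-\sigma_n^2|\Big).
\end{equation}
The partial derivatives of $T$ are given by
\[
n\,\partial_iT=u'(Y_i)\sum_jR_{ij}\,g'(Y_j)+g''(Y_i)\sum_jR_{ij}\,u(Y_j).
\]
The polynomials $g'$ and $u$ are odd, so Lemma \ref{L4} applies to both sums. With $\|AB\|_2\le\|A\|_4\|B\|_4$, it yields
\[
n\,\|\partial_iT\|_2\le2M\Big(5\lambda\sum_jR_{ij}^2\Big)^{1/2}.
\]
By (\ref{poincare}) once more,
\[
\Var T\le\lambda\sum_i\|\partial_iT\|_2^2\le\frac{20M^2\lambda^2\|R\|_{\HS}^2}{n^2}.
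\]
Inserting this in (\ref{tvT}) proves (\ref{main}), because $2\sqrt{20}<9$.

\medskip\noindent
\emph{The estimates (\ref{tv1}) and (\ref{tv2}).} Let $\lambda_j$ be the eigenvalues of $R$. Diagonalizing $R$ gives
\begin{equation}\label{diag}
U_n\overset{law}{=}\frac1{\sqrt n}\sum_j\lambda_j(N_j^2-1),\qquad E[U_n^2]=\frac2n\|R\|_{\HS}^2,\qquad\kappa_4(U_n)=\frac{48}{n^2}\tr R^4.
\end{equation}
Since $\lambda^4\le\tr R^4$,
\[
\frac{\lambda\|R\|_{\HS}}n\le\Big(\frac{\kappa_4(U_n)}{48}\Big)^{1/4}\Big(\frac{E[U_n^2]}2\Big)^{1/2}\le\frac{\Delta_n}3.
\]
Now take $v=\sigma_n^2$ and $v=v_q$ in (\ref{main}), and note that $\sigma_n^2\ge E[(d_2U_n)^2]$ by (\ref{var}).

\medskip\noindent
\emph{The estimates (\ref{k4}) and (\ref{log}).} As in \cite{BBNP}, we use Young's convolution inequality. Put $\rho(k)=|r(k)|\mathbf 1_{|k|<n}$. Then $|(R^2)_{ij}|\le(\rho*\rho)(i-j)$, so
\[
\tr R^4=\|R^2\|_{\HS}^2\le n\|\rho*\rho\|_{\ell^2}^2\le n\|\rho\|_{\ell^{4/3}}^4.
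\]
This is (\ref{k4}). If $r(k)\sim c|k|^{-1/2}$, the sum in (\ref{k4}) is $O(n^{1/3})$, so $\kappa_4(U_n)=O(1)$. Moreover, the inner sum in (\ref{var}) is equivalent to $2c^2\log n$ for $k=1$ and is bounded for $k\ge2$. In particular $E[U_n^2]\sim4c^2\log n$, and (\ref{log}) follows.
\end{proof}

\begin{proof}[Proof of 2)]
\emph{Convergence.} Since $r(j)^4=o(|j|^{-2\alpha})$, formula (\ref{var}) gives
\[
E[(V_n-d_2U_n)^2]\le E[g(N)^2]\sum_{|j|<n}r(j)^4=o(n^{1-2\alpha}).
\]
It therefore suffices to treat $U_n$. On $[0,1)^2$ define
\[
K_n(s,t)=n^\alpha r(\lfloor ns\rfloor-\lfloor nt\rfloor),\qquad K(s,t)=|s-t|^{-\alpha}.
\]
Then $K_n\to cK$ off the diagonal. We have $|r(k)|\le A(1+|k|)^{-\alpha}$ for some $A$, and $1+|\lfloor ns\rfloor-\lfloor nt\rfloor|\ge n|s-t|$. Hence $|K_n|\le AK\in L^2$, and $K_n\to cK$ in $L^2$. The step kernel $K_n$ has the same nonzero eigenvalues as the matrix $n^{\alpha-1}R$. So, by (\ref{diag}),
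\[
n^{\alpha-1/2}U_n\overset{law}{=}I_2(K_n),\qquad\text{and}\qquad I_2(K_n)\longrightarrow c\,I_2(K)\ \text{ in }L^2(\Omega).
\]

\medskip\noindent
\emph{Identification of the limit.} It remains to show that $F_\infty$ has the law of $D\,I_2(K)$. Let $(e_j)$ be a real orthonormal basis of $L^2([0,1])$ with $Ke_j=\mu_je_j$, and put
\[
\psi_j(x)=|x|^{\frac{\alpha-1}2}\int_0^1e^{\ii(1+t)x}e_j(t)\,dt.
\]
The integral is bounded and square integrable in $x$, so $\psi_j\in L^2(\R)$. Also $\psi_j(-x)=\overline{\psi_j(x)}$. For $\varepsilon>0$, Fubini's theorem and the Gamma integral give
\[
\int_\R\psi_j(x)\overline{\psi_k(x)}\,e^{-\varepsilon|x|}dx=2\Gamma(\alpha)\int_0^1\!\!\int_0^1e_j(s)e_k(t)\,\mathrm{Re}\big[(\varepsilon-\ii(s-t))^{-\alpha}\big]\,ds\,dt.
\]
The real part is at most $K(s,t)$ in modulus and tends to $\cos(\alpha\pi/2)K(s,t)$ as $\varepsilon\to0$. By dominated convergence, $\int\psi_j\overline{\psi_k}=D\mu_j\delta_{jk}$. Thus the $W(\psi_j)$ are independent, with variances $D\mu_j$. For $xy\ne0$, Parseval's identity in the basis $(e_j)$ gives
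\[
\sum_j\psi_j(x)\psi_j(y)=|xy|^{\frac{\alpha-1}2}\int_0^1e^{\ii(1+t)(x+y)}dt,
\]
which is the kernel of $F_\infty$. The series also converges in $L^2(\R^2)$, since its terms are orthogonal and $\sum_j\mu_j^2<\infty$. Integrating term by term,
\[
F_\infty=\sum_j\big(W(\psi_j)^2-D\mu_j\big)\overset{law}{=}D\sum_j\mu_j(N_j^2-1)\overset{law}{=}D\,I_2(K).\qedhere
\]
\end{proof}

\subsection{Comparison with the original statement}

We list the points where Theorem \ref{thm} differs in form from \cite[Theorem 2]{EV}. Nothing in this subsection is used in the proof.

\begin{itemize}
\item \emph{Constants.} The number $M$ depends only on the coefficients of $g$. For the Hermite and power variations of \cite{EV}, these are functions of $q$ and $r_Z(0)$, so $M$ has the dependence claimed there.

\item \emph{Power covariances.} The hypothesis $r(k)=|k|^{-\alpha}$ of \cite{EV} must be understood for large $|k|$, since $r(1)=1$ forces $r\equiv1$. It is covered by the case $c=1$. The rate $\log^{-2}n$ in (\ref{log}), also noted in \cite[Corollary 5]{EV2}, improves the original $\log^{-1}n$.

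\item \emph{Normalization of $W$.} In \cite{EV} the factor in (\ref{nclt}) is $1/\sqrt D$ and the intensity of $W$ is not specified. That factor corresponds to $E|W(dx)|^2=D^{-1/2}dx$. For the usual intensity the factor is $1/D$, in agreement with \cite[(21)--(23)]{VT}.

\item \emph{The last term of (\ref{tv2}).} It is printed in \cite{EV} as $|v_q-E[U_n^2]|$. This is a misprint, and our form agrees with \cite[Corollary 5]{EV2}. Indeed, take $q=2$, $d_2=r_Z(0)=\sqrt{2/3}$ and, for each $n$, the sequence with $r(\pm n)=\frac12$ and no other correlations. Then $v_q=E[U_n^2]=2$ and $\Delta_n\to0$, while $V_n/\sqrt{v_q}$ tends in law to $\sqrt{2/3}\,N$.

If the constant is allowed to depend on $r$, the printed form also holds. Let $w=\lim E[U_n^2]$. If $w\ne v_q$, the printed bound stays away from zero and there is nothing to prove. If $w=v_q$, use (\ref{tv2}) and the inequality $0\le v_q-\sigma_n^2\le\frac12E[g(N)^2](w-E[U_n^2])$, which follows from (\ref{var}).

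\item \emph{The last denominator in (\ref{tv1}).} It is written $E[V_{2,n}^2(Z)]$ in \cite{EV}. We read $V_{2,n}(Z)$ as the quadratic component $d_2U_n$ of $V_n$, as required by the equivalent $4d_{q,2}^2(Z)\log n$ stated there. If $d_2\ne0$, any other fixed nonzero multiple of $U_n$ only changes the constant.

If $d_2=0$, the bound $C\Delta_n/E[U_n^2]$ with $C$ independent of $r$ is false. Take $g=H_4$ and $Y_k=L^{-1/2}\sum_{l=1}^L(N_l\cos k\theta_l+N_{L+l}\sin k\theta_l)$, where $\pi,\theta_1,\dots,\theta_L$ are rationally independent. Put $X_l=(N_l^2+N_{L+l}^2)/2$ and $\bar X=L^{-1}\sum_lX_l$. By Weyl's equidistribution theorem and dominated convergence, in every $L^p$ with $p<\infty$,
\[
\frac{U_n}{\sqrt n}\longrightarrow\bar X-1,\qquad\frac{V_n}{\sqrt n}\longrightarrow3(\bar X-1)^2-\frac3{2L^2}\sum_lX_l^2.
\]
Let $n\to\infty$ and then $L\to\infty$. The ratio $\kappa_4(U_n)/E[U_n^2]^2$ tends to $6/L$ and then to $0$, so $\Delta_n/E[U_n^2]\to0$. But $V_n/\sigma_n$ tends in law to $(N^2-1)/\sqrt2$.
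\end{itemize}

\section{Application to Ornstein-Uhlenbeck processes}

When $d_2\ne0$ we have $n\sigma_n^2\ge2d_2^2\|R\|_{\HS}^2$. The largest eigenvalue of $R$ is at most its largest absolute row sum. So (\ref{main}) gives a bound which requires no cumulant computation:
\begin{equation}\label{ratio}
d_{TV}\Big(\frac{V_n}{\sigma_n},N\Big)\le\frac{9M}{2d_2^2}\,\frac\lambda{\|R\|_{\HS}},\qquad\lambda\le\sum_{|k|<n}|r(k)|.
\end{equation}
Consider the stationary fractional Ornstein-Uhlenbeck process $Z_t=\int_{-\infty}^te^{-\theta(t-s)}dB_s^H$ at integer times, where $\theta>0$ and $B^H$ is a fractional Brownian motion with Hurst index $H$.

\begin{theorem}
Let $0<H\le\frac34$ and $d_2\ne0$. There is a constant $C$, depending on $g$, $\theta$ and $H$, such that for all $n\ge2$,
\[
d_{TV}\Big(\frac{V_n}{\sigma_n},N\Big)\le C\begin{cases}n^{-1/2}&\text{if }0<H\le\frac12,\\[2pt] n^{2H-3/2}&\text{if }\frac12<H<\frac34,\\[2pt] (\log n)^{-1/2}&\text{if }H=\frac34.\end{cases}
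\]
\end{theorem}

\begin{proof}
For $H=\frac12$ we have $r(k)=e^{-\theta|k|}$. Otherwise $r(k)\sim c|k|^{2H-2}$ for some $c\ne0$, by \cite[Theorem 2.3]{CKM}. Thus $\lambda=O(1)$ for $H\le\frac12$, and $\lambda=O(n^{2H-1})$ for $H>\frac12$. We always have $\|R\|_{\HS}^2\ge n$, and $\|R\|_{\HS}^2\sim2c^2n\log n$ for $H=\frac34$. Now apply (\ref{ratio}).
\end{proof}

For comparison, the estimates of \cite{EV} lead to $n^{-1/4}$ for $H<\frac58$ and to $(\log n)^{-1/4}$ for $H=\frac34$. For $\frac12<H<\frac34$, the longer arguments of \cite{NZ,NNP} give faster rates than ours.

\end{document}
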